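\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cm}{c_{\mathrm{mod}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}

\title{\textbf{Sharp Asymptotics of the Modular Query Cost}\\[5pt]
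\large at Almost All Orders under Smooth Changes of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\chi$ be a smooth diffeomorphism between open intervals, and let $\cm(\chi,b;r)$ be the least number of derivative queries to an unknown function $f$ that recover the intermediate derivatives used by the chain rule of order $r$ for $(f\circ\chi)\circ\chi^{-1}$ at $\chi(b)$. Castro Mar\'in showed that this cost tends to infinity if $\chi^{(m)}(b)\ne0$ for some $m\ge2$, without giving a rate. Under the same hypothesis, we prove that it is asymptotic to $r/g$ outside a set of orders of density zero, where $g$ is the greatest common divisor of the numbers $m-1$ with $\chi^{(m)}(b)\ne0$. No orders need to be excluded if the Taylor series of $\chi$ at $b$ converges, and the cost is $r/g+O(1)$ if that series is algebraic. An explicit logarithmic lower bound holds at every order. For every smooth $\chi$ and all but countably many $b$, the cost is either identically one or asymptotic to $r$. The main tool is a gap theorem: a formal power series is algebraic if, at infinitely many scales, a positive proportion of its powers share a gap of linear length.
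\end{abstract}

\section{Introduction}

When the chain rule is applied one change of variables at a time, it asks for intermediate derivatives that may cancel in the final result. If the function being transformed is known only through evaluations of its derivatives, these intermediate values have a price. The extreme case is a change $\chi$ followed by its inverse. The final derivative of order $r$ can then be read with one query, while the intermediate ones may depend on as many as $r$ data. We ask how many of those data are really needed.

Counting evaluations rather than operations is the viewpoint of information-based complexity~\cite{TW}. The present problem was formulated by Castro Mar\'in~\cite{CM}, who called the minimum number of queries the modular cost $\cm(\chi,b;r)$ and expressed it through the supports of the Fa\`a di Bruno coefficients. His dichotomy~\cite[Theorem~9.9]{CM} states that this cost is identically one if $\chi^{(m)}(b)=0$ for all $m\ge2$, and tends to infinity otherwise. He found the value $r$ for the exponential and left the general rate undetermined~\cite[Corollary~9.6 and Remark~9.11]{CM}. We know of no later estimate.

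Through the matrix description of composition~\cite{Jab}, the question becomes one about vanishing coefficients in the powers of a formal series. For a single series, Dutter~\cite{Dut} bounds the gaps in the algebraic case, and B\'ezivin~\cite{Bez} and Methfessel~\cite{Met} describe, up to a set of density zero, the zero coefficients of solutions of linear differential equations with polynomial coefficients; see also~\cite{BBY}. For large powers of an analytic function $F$, De Angelis~\cite{DeA} gives asymptotic expansions under the condition $|F(z)|<F(|z|)$ off the positive axis. These hypotheses are not available to us. By Borel's theorem, the higher Taylor coefficients of a smooth change at a point are arbitrary real numbers.

Suppose that $m_0$ is the least $m\ge2$ with $\chi^{(m)}(b)\ne0$, and let
\[
g=\gcd\{m-1:\ m\ge2,\ \chi^{(m)}(b)\ne0\}.
\]
Our main result, Theorem~\ref{thm:main}, gives
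\[
1+\log_2\frac{r}{m_0-1}\le\cm(\chi,b;r)\le\Bigl\lceil\frac rg\Bigr\rceil
\qquad(r\ge1),
\]
and shows that the upper bound is asymptotically attained outside a set of orders of density zero. If the Taylor series of $\chi$ at $b$ converges, it is asymptotically attained along all orders. If that series is algebraic, it is attained up to a bounded error. Theorem~\ref{thm:points} then removes the exceptional orders for every smooth $\chi$ at all but countably many points, where the dichotomy becomes
\[
\cm(\chi,b;r)=1\ \text{ for all }r,
\qquad\text{or}\qquad
\cm(\chi,b;r)\sim r .
\]
At the remaining points, when the Taylor series diverges, we do not know whether exceptional orders occur.

The argument in~\cite{CM} counts the data needed for the highest intermediate derivative alone. That count can grow arbitrarily slowly along a subsequence (Proposition~\ref{prop:slow}), so a rate requires several intermediate derivatives at once. We show that many saved queries produce a long gap common to many powers of one series, and that such gaps force the series to be algebraic (Theorem~\ref{thm:gap}). For a convergent Taylor series, the gaps come from a saddle point estimate. For a divergent one, they come from a polynomial identity in the order $r$.

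Section~\ref{sec:model} reduces the cost to a statement about power series, and Section~\ref{sec:log} proves the logarithmic bound. Section~\ref{sec:gap} contains the gap theorem. Sections~\ref{sec:conv} and~\ref{sec:div} apply it to convergent and divergent series, and Section~\ref{sec:main} collects the consequences for the cost.

\section{Cost Model and Lost Indices}\label{sec:model}

\subsection{Conventions and Classical Results}

We write $\N=\{1,2,\ldots\}$ and $D=z\,\dd/\dd z$. For a formal Laurent or Puiseux series $H$, the symbols $[z^n]H$ and $\ord H$ denote the coefficient of $z^n$ and the least exponent present, with $\ord0=\infty$. \emph{Algebraic} means algebraic over $\C(z)$, and \emph{convergent} means having positive radius of convergence. The Puiseux series form an algebraically closed field, and algebraic power series converge. Series of distinct orders are linearly independent, so the nonzero elements of a finite-dimensional space of series have bounded order.

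We use three further results.
\begin{description}
\item[Lagrange inversion.] If $u(0)\ne0$ and $\sigma$ is the compositional inverse of $zu(z)$, then for every power series $H$,
\begin{equation}\label{eq:lagrange}
[w^n]H(\sigma(w))=\frac1n[z^n]\bigl(u^{-n}DH\bigr)\qquad(n\ge1).
\end{equation}
\item[Szemer\'edi's theorem.] For $c>0$ and $m\in\N$ there is $c'>0$ such that, for large $N$, every set of at least $cN$ integers in $[1,N]$ contains at least $c'N^2$ arithmetic progressions with $m+1$ terms and positive difference. This is the theorem of~\cite{Sze} in the counting form given by the averaging argument of Varnavides~\cite{Var}.
\item[Castelnuovo's inequality.] If a function field $\FF$ over $\C$ is the compositum of subfields $\FF_1,\FF_2$ of genera $g_1,g_2$, and $n_j=[\FF:\FF_j]$, then $\FF$ has genus at most $n_1g_1+n_2g_2+(n_1-1)(n_2-1)$ \cite[Theorem~3.11.3]{Sti}.
\end{description}

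\subsection{The Modular Task}

For a smooth diffeomorphism $\theta$ between open intervals, put
\[
\widehat\theta_t(z)=\sum_{m\ge1}\frac{\theta^{(m)}(t)}{m!}z^m,
\qquad
B^\theta_{r,k}(t)=\frac{r!}{k!}[z^r]\widehat\theta_t(z)^k .
\]
Fa\`a di Bruno's formula reads $(f\circ\theta)^{(r)}(t)=\sum_{k=1}^rB^\theta_{r,k}(t)f^{(k)}(\theta(t))$. Fix a $C^\infty$ diffeomorphism $\chi:J\to K$, its inverse $\psi$, a point $b\in J$ and an order $r\in\N$. Define subsets of $\{1,\ldots,r\}$ by
\[
V=\{j:B^\psi_{r,j}(\chi(b))\ne0\},
\qquad
U=\{k:B^\chi_{j,k}(b)\ne0\text{ for some }j\in V\}.
\]
Both contain $r$.

\begin{definition}[Modular cost~\cite{CM}]
Consider deterministic, possibly adaptive procedures that obtain one number $f^{(k)}(x)$ per query. The cost $\cm(\chi,b;r)$ is the least number of queries used by a procedure that, for every smooth $f$ defined near $\chi(b)$, determines $(f\circ\chi)^{(j)}(b)$ for all $j\in V$, and hence also $((f\circ\chi)\circ\psi)^{(r)}(\chi(b))$.
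\end{definition}

By~\cite[Theorem~9.4]{CM},
\begin{equation}\label{eq:cost}
\cm(\chi,b;r)=|U|.
\end{equation}
We recall the reason. The data $f^{(k)}(\chi(b))$, $k\in U$, suffice. If one is not queried, Hermite interpolation provides a polynomial whose addition to $f$ changes that datum, but no other datum of this list and no response received. Some required value then changes unnoticed.

If $\chi^{(m)}(b)=0$ for all $m\ge2$, then $U=V=\{r\}$ and the cost is one. Until Section~\ref{sec:main} we exclude this case, and define $m_0$ and $g$ as in the introduction.

\subsection{Reduction to the Powers of One Series}

By the definition of $g$, there is a unique $u\in1+z\C[[z]]$ with
\[
\widehat\chi_b(z)=\chi'(b)\,z\,u(z^g)^{1/g}.
\]
It is convergent, or algebraic, exactly when $\widehat\chi_b$ is. We put
\[
\lambda=\frac{Du}{u},\qquad d=\ord\lambda=\frac{m_0-1}{g},\qquad
p_n(x)=[z^n]u(z)^x,\qquad \rho=\frac rg .
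\]
Each $p_n$ is a polynomial, a fact that also underlies~\cite[Lemma~9.8]{CM}. The exponents present in $u^{1/g}$ have greatest common divisor one. Since $\lambda$ determines $u^{1/g}$, it follows that
\begin{equation}\label{eq:aperiodic}
\lambda(\zeta z)\ne\lambda(z)\qquad\text{for every }\zeta\in\C\setminus\{1\}.
\end{equation}

\begin{definition}[Lost indices]
An integer $n$ with $0\le n<\rho$ is \emph{lost at $\rho$} if
\begin{equation}\label{eq:lost}
p_i(-\rho)\,p_{n-i}(\rho-n)=0\qquad\text{for all }0\le i\le n.
\end{equation}
The set of these integers is denoted by $\Lambda(\rho)$. It never contains $0$.
\end{definition}

\begin{lemma}[Cost in terms of lost indices]\label{lem:reduction}
We have $\cm(\chi,b;r)=\lceil\rho\rceil-|\Lambda(\rho)|$.
\end{lemma}

\begin{proof}
By definition and by~\eqref{eq:lagrange}, the numbers $B^\chi_{j,k}(b)$ and $B^\psi_{r,j}(\chi(b))$ are nonzero multiples of
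\[
[z^{j-k}]u(z^g)^{k/g}\qquad\text{and}\qquad[z^{r-j}]u(z^g)^{-r/g},
\]
respectively. Both can be nonzero only if $j=r-gi$ and $k=r-gn$ with integers $0\le i\le n<\rho$. The two coefficients are then $p_{n-i}(\rho-n)$ and $p_i(-\rho)$. Thus $U$ consists of the numbers $r-gn$ with $0\le n<\rho$ and $n\notin\Lambda(\rho)$, and~\eqref{eq:cost} applies.
\end{proof}

\section{A Lower Bound at Every Order}\label{sec:log}

Let $\sigma$ be the inverse of $zu(z)$, and put $\phi(w)=w/\sigma(w)=u(\sigma(w))$. Since $Du^x=x\lambda u^x$, formula~\eqref{eq:lagrange} gives, for $1\le n<\rho$,
\begin{equation}\label{eq:phi}
[w^n]\phi^\rho=\frac{\rho}{\rho-n}\,p_n(\rho-n),
\qquad
[w^n]\log\phi=-\frac1n\,p_n(-n).
\end{equation}

\begin{proposition}[Logarithmic bound]\label{prop:log}
For every $r\ge1$, we have $\cm(\chi,b;r)\ge1+\log_2(\rho/d)$.
\end{proposition}

\begin{proof}
\proofstep{1. Two series with common zeros.}
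Let $n$ be lost. The term $i=0$ of~\eqref{eq:lost} gives $p_n(\rho-n)=0$, and the sum over $i$ gives $p_n(-n)=0$. By~\eqref{eq:phi}, the term $w^n$ is absent from both $F=\phi^\rho$ and $G=\rho w\phi'/\phi$. These series satisfy $wF'=FG$, and $\ord G=d$. In particular, $d$ is not lost.

\proofstep{2. Dyadic intervals.}
Suppose that $h\ge d$ is an integer, that $2h<\rho$, and that all integers in $(h,2h]$ are lost. The truncations $F_h,G_h$ at degree $h$ then satisfy $wF_h'\equiv F_hG_h\pmod{w^{2h+1}}$. Both sides have degree at most $2h$, so they are equal. This is impossible because $F_h\ne0$ and $\deg G_h\ge1$.

Hence, besides $0$, we obtain a different index that is not lost for each $j\ge0$ with $2^jd<\rho$. There are at least $\log_2(\rho/d)$ such $j$.
\end{proof}

No bound of this kind holds for the highest intermediate derivative alone.

\begin{proposition}[A single response gives no rate]\label{prop:slow}
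Let $\omega(r)\to\infty$. There is a smooth diffeomorphism $\chi$ near $0$, with $\chi''(0)\ne0$, such that $|\{k:B^\chi_{r,k}(0)\ne0\}|\le\omega(r)$ for infinitely many $r$.
\end{proposition}

\begin{proof}
When $g=1$, formula~\eqref{eq:phi} identifies this cardinality with the number of terms of $\phi^r$ of degree less than $r$. Start with $r_0=2$ and $\phi\equiv1+w\pmod{w^2}$. Given $\phi$ modulo $w^{r_j}$, choose $r_{j+1}>r_j$ with $\omega(r_{j+1})\ge r_j$. Let $P$ be the part of $\phi^{r_{j+1}}$ of degree less than $r_j$, and extend $\phi$ by $\phi\equiv P^{1/r_{j+1}}\pmod{w^{r_{j+1}}}$. The count at order $r_{j+1}$ is at most $r_j$. By Borel's theorem, the inverse of the real series $w/\phi(w)$ is the Taylor series of a smooth function $\chi$, with $\chi'(0)=1$ and $\chi''(0)=2$.
\end{proof}

\section{Common Gaps and Algebraicity}\label{sec:gap}

The following theorem allows a few exceptional positions in the gap, as needed in Section~\ref{sec:conv}. It also allows the gap to occupy only one residue class, as needed in Section~\ref{sec:div}. The proof uses an auxiliary polynomial in the manner of Thue and Siegel, and the count of zeros of a logarithmic differential familiar from Mason's theorem~\cite{Mas}.

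\begin{theorem}[Gap theorem for powers]\label{thm:gap}
Let $q\in\N$ and $0<\delta<1/2$. Let $v\in1+z\C[[z]]$ be such that the $q$ series $v(\zeta z)$, $\zeta^q=1$, are distinct. Suppose that, for each $N$ in a sequence of real numbers tending to infinity, there are a series $F\in1+z\C[[z]]$ and sets of integers $A\subseteq[2\delta N,N]$ and $E$, with $|A|\ge\delta N$ and $|E|=o(N)$, such that
\begin{equation}\label{eq:gap}
[z^{-i}]\,F\cdot(zv)^{-n}=0
\qquad\text{for }n\in A,\quad i\in\bigl(q\Z\cap[\delta N,2\delta N]\bigr)\setminus E .
\end{equation}
Then $v$ is algebraic.
\end{theorem}

\begin{proof}
Fix the constants
\[
s=\Bigl\lceil\frac{4q}\delta\Bigr\rceil,\qquad
\gamma=\frac{\delta}{100s^3},\qquad
m=\Bigl\lceil\frac q\gamma\Bigr\rceil+q,
\]
and let $N$ be a sufficiently large term of the sequence.

\proofstep{1. Two nearby common differences.}
Some subset $A'\subseteq A$ with at least $\delta^2N/(8q)$ elements lies in one class modulo $q$ and in an interval of length $\delta N/4$. By Szemer\'edi's theorem, it contains at least $4\eta N^2$ progressions $n,n-a,\ldots,n-ma$ with $a\ge1$, where $\eta>0$ is independent of $N$. Call $a$ \emph{popular} if it is the difference of at least $\eta N$ such progressions. A popular $a$ satisfies $q\mid a$ and $ma\le\delta N/4$.

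The other differences account for at most $\eta N^2$ progressions, and each difference accounts for at most $N$. So there are at least $3\eta N$ popular differences, and at least $2\eta N$ of them lie in $[\eta N,N]$. We can therefore choose popular $a$ and $a'=a+e$ with
\begin{equation}\label{eq:pair}
a\ge\eta N,\qquad 1\le e\le1/\eta .
\end{equation}
Steps 2--4 are written for $a$ and apply equally to $a'$.

\proofstep{2. Removal of the exceptional positions.}
The series $F\cdot(zv)^{-n}$, where $n$ starts a progression of difference $a$ as above, are linearly independent. Their number exceeds $(m+1)|E|$. Hence they have a nonzero linear combination $G$ such that $[z^{-i}]G\cdot(zv)^{la}=0$ for $i\in E$ and $0\le l\le m$. By~\eqref{eq:gap}, the same holds for all $i\in q\Z\cap[\delta N,2\delta N]$. Also,
\[
-N\le\ord G\le-2\delta N .
\]
Put $y=v^a$. Dividing by $z^{la}$, we see that $Gy^l$ has no term $z^{-i}$ with $i\in q\Z\cap[5\delta N/4,2\delta N]$. Consequently, if $Q\in\C[z^q,Y]$ has $\deg_zQ\le\delta N/4$ and $\deg_YQ\le m$, then
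\begin{equation}\label{eq:cleangap}
[z^{-i}]\,G\,Q(z,y)=0\qquad\text{for }i\in q\Z\cap[5\delta N/4,7\delta N/4].
\end{equation}

\proofstep{3. An interval of forbidden orders.}
We claim that, if in addition $\deg_YQ\le m-q$, then
\begin{equation}\label{eq:forbidden}
\ord\bigl(G\,Q(z,y)\bigr)\notin[-7\delta N/4,-3\delta N/2].
\end{equation}
Write $H=G\,Q(z,y)$ and $H_l=\sum_{\zeta^q=1}H(\zeta z)y(\zeta z)^l$ for $0\le l<q$. Thus $H_l$ is $q$ times the part of $Hy^l$ with exponents in $q\Z$. The Vandermonde determinant of the $y(\zeta z)$ has a finite order $C_0$ independent of $a$, because $v(\zeta z)^a-v(\zeta'z)^a$ and $v(\zeta z)-v(\zeta'z)$ have the same order. By Cramer's rule, some $l$ satisfies
\[
\ord H\le\ord H_l\le\ord H+C_0 .
\]
As $C_0\le\delta N/4$, the claim follows from~\eqref{eq:cleangap} applied to $QY^l$.

\proofstep{4. An algebraic approximation of $v^a$.}
The polynomials $Q\in\C[z^q,Y]$ with $\deg_zQ\le\gamma N$ and $\deg_YQ\le s$ form a space of dimension at least $s\gamma N/q+1$. Choose a nonzero one with
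\[
h:=\ord Q(z,y)\ge s\gamma N/q .
\]
Suppose that $h\le\delta N/4$. Then $\ord G+lh$ lies in the interval in~\eqref{eq:forbidden} for some $l\in\N$, and $l\le N/h\le q/(s\gamma)$. But
\[
\deg_zQ^l\le qN/s\le\delta N/4,\qquad\deg_YQ^l\le q/\gamma\le m-q,
\]
so $Q^l$ contradicts~\eqref{eq:forbidden}. Hence $h>\delta N/4$.

Factor $Q$ as a polynomial in $Y$ over the Puiseux field. Its leading coefficient has order at most $\gamma N\le\delta N/8$, and there are at most $s$ linear factors. So $Q$ has a root $y_a$ with
\begin{equation}\label{eq:approx}
\ord(v^a-y_a)\ge\nu:=\frac{\delta N}{8s}.
\end{equation}

\proofstep{5. Comparison of the two approximations.}
The field $\C(z,y_a)$ has degree at most $s$ over $\C(z)$ and, unless $y_a$ is constant, degree at most $\gamma N$ over $\C(y_a)$. By Castelnuovo's inequality its genus is at most $s\gamma N$. The same holds for $a'$. A second application shows that $\FF=\C(z,y_a,y_{a'})$ has genus at most $2s^2\gamma N+s^2$. In $\FF$, each of $y_a,y_{a'}$ has at most $s\gamma N$ zeros and equally many poles, counted with multiplicity.

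Let $\Theta=y_a^{a'}/y_{a'}^a$. The differential $\dd\Theta/\Theta$ has at most $4s\gamma N$ poles, all simple. If it is nonzero, its number of zeros is at most
\[
2(2s^2\gamma N+s^2)+4s\gamma N\le\frac{2\delta N}{25s}+2s^2<\nu-1 .
\]
However, $\ord(\Theta-1)\ge\nu$ by~\eqref{eq:approx}. Hence $\dd\Theta/\Theta$ vanishes to order at least $\nu-1$ at the place of $\FF$ defined by $\ord$. It follows that $\Theta$ is constant, and so $\Theta=1$.

\proofstep{6. An equation of bounded degree.}
The function $\mu=y_{a'}/y_a$ now satisfies $\mu^a=y_a^e$. By~\eqref{eq:pair}, it has at most $(e/a)s\gamma N\le s\gamma/\eta^2$ poles in $\FF$. It is therefore a root of a nonzero $R\in\C[z,Y]$ with $\deg_zR\le s\gamma/\eta^2$ and $\deg_YR\le s^2$. Since $\ord(v^e-\mu)\ge\nu$, we get $\ord R(z,v^e)\ge\nu$.

The nonzero polynomials $R(z,Y^e)$ lie in a finite-dimensional space independent of $N$. If $v$ were transcendental, their values at $Y=v$ would be nonzero and would have bounded order. This is impossible because $\nu\to\infty$.
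\end{proof}

\section{Convergent Taylor Series}\label{sec:conv}

\subsection{Nonvanishing in a Window of Linear Length}

When $d>1$, several saddle points contribute to $p_n(-\rho)$ and may cancel. We exclude most short progressions of zeros and then apply Szemer\'edi's theorem, a device used for recurrence sequences in~\cite{Bez,Met}.

\begin{lemma}[Few zeros in a window]\label{lem:window}
Suppose that $u$ converges. For every sufficiently small fixed $\delta>0$, the number of integers $n\in[\delta\rho,2\delta\rho]$ with $p_n(-\rho)=0$ is $o(\rho)$ as $\rho\to\infty$.
\end{lemma}

\begin{proof}
\proofstep{1. The saddle points.}
Write $\lambda=\lambda_dz^d+\cdots$, choose $\kappa$ with $\lambda_d\kappa^d=-1$, and define
\[
H_\varepsilon(t)=-\varepsilon^{-d}\log u(\kappa\varepsilon e^{\ii t})-\ii t .
\]
For $|\operatorname{Im}t|<1$, this extends holomorphically to $\varepsilon$ in a disc around $0$, with $H_0(t)=e^{\ii dt}/d-\ii t$. The points $2\pi j/d$, $0\le j<d$, are critical points of $H_0$ with second derivative $-d$. On a smaller disc they continue to nondegenerate critical points $t_j(\varepsilon)$, holomorphic in $\varepsilon$. The points $z_j(\varepsilon)=\kappa\varepsilon e^{\ii t_j(\varepsilon)}$ satisfy
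\begin{equation}\label{eq:saddle}
\lambda(z_j(\varepsilon))=-\varepsilon^d .
\end{equation}

\proofstep{2. Their contributions.}
Take $\varepsilon=(n/\rho)^{1/d}$. For an integer $l\ge0$, Cauchy's formula gives
\[
p_{n+l}(-\rho)=\frac{(\kappa\varepsilon)^{-n}}{2\pi}\sum_{j=0}^{d-1}
\int_{(2j-1)\pi/d}^{(2j+1)\pi/d}e^{nH_\varepsilon(t)}(\kappa\varepsilon e^{\ii t})^{-l}\,\dd t .
\]
Replace the $j$th path by $t_j(\varepsilon)+[-\pi/d,\pi/d]$ and two short segments joining the old and new endpoints. The function
\[
\operatorname{Re}\frac{H_\varepsilon(t_j(\varepsilon)+x)-H_\varepsilon(t_j(\varepsilon))}{x^2},
\qquad -\pi/d\le x\le\pi/d,
\]
is continuous in $(\varepsilon,x)$ and equals $(\cos(dx)-1)/(dx^2)$ at $\varepsilon=0$. For small $\varepsilon$ it is thus bounded above by a negative constant. Also for small $\varepsilon$, we have $\operatorname{Re}H_\varepsilon\le0$ on the short segments and $\operatorname{Re}H_\varepsilon(t_j(\varepsilon))\ge1/(2d)$. Laplace's method, applied to each path separately, yields
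\begin{equation}\label{eq:laplace}
p_{n+l}(-\rho)=\sum_{j=0}^{d-1}C_j\bigl(z_j(\varepsilon)^{-l}+o(1)\bigr),
\qquad
C_j=\frac{(\kappa\varepsilon)^{-n}e^{nH_\varepsilon(t_j(\varepsilon))}}{\sqrt{-2\pi nH_\varepsilon''(t_j(\varepsilon))}}\ne0 .
\end{equation}
For fixed $l$ and fixed small $\delta$, the errors are uniform in $n\in[\delta\rho,2\delta\rho]$. If $d=1$, this already proves the lemma. Assume $d\ge2$.

\proofstep{3. Progressions of zeros.}
Fix $a\in\N$ and suppose that $p_{n+la}(-\rho)=0$ for $0\le l<d$. By~\eqref{eq:laplace}, a matrix with entries $z_j(\varepsilon)^{-la}+o(1)$ is singular. Therefore
\[
\Delta_a(\varepsilon):=\prod_{j<j'}\bigl(z_{j'}(\varepsilon)^{-a}-z_j(\varepsilon)^{-a}\bigr)=o(1).
\]
The function $\Delta_a$ is holomorphic on a punctured disc. If it vanished identically, some quotient $z_{j'}/z_j$ would be constant, equal to its limit $\zeta=e^{2\pi\ii(j'-j)/d}\ne1$ at $\varepsilon=0$. Then~\eqref{eq:saddle} would give $\lambda(\zeta z)=\lambda(z)$, contrary to~\eqref{eq:aperiodic}. So $\Delta_a$ has finitely many zeros in $[\delta^{1/d},(2\delta)^{1/d}]$, and $\varepsilon$ must be within $o(1)$ of one of them. This leaves $o(\rho)$ values of $n$.

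\proofstep{4. Counting.}
Given $\eta>0$, Szemer\'edi's theorem provides $M$ such that any $\eta M$ or more elements of a block of $M$ consecutive integers include a progression with $d$ terms. Divide the window into such blocks and a remainder. By Step~3 for $a\le M$, only $o(\rho)$ blocks contain a progression of $d$ zeros. The number of zeros is thus at most $\eta\rho+o(\rho)$, and $\eta$ is arbitrary.
\end{proof}

\subsection{Algebraic Series}

An algebraic series satisfies a linear differential equation~\cite{Sta}. We need the classical Wronskian construction of this equation with bounds uniform over all powers of the series.

\begin{lemma}[Gaps in powers of opposite signs]\label{lem:signs}
Let $v\in1+z\C[[z]]$ be algebraic and different from $1$. There is $M\in\N$ such that, for all integers $k,r\ge M$, the power series $v^k$ and $v^{-r}$ do not both have $M$ consecutive zero coefficients.
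\end{lemma}

\begin{proof}
\proofstep{1. The Wronskian.}
Let $\FF$ be the Galois closure of $\C(z,v)$ over $\C(z)$ in the Puiseux field. The derivation $D$ preserves $\FF$ and commutes with the Galois group. Let $v_1=v,v_2,\ldots,v_t$ represent the conjugates of $v$ up to constant factors. For $x\in\Z$, write
\[
D^lv_j^x=e_{l,j}(x)\,v_j^x .
\]
By induction, $e_{l,j}\in\FF[x]$ has degree at most $l$, its coefficients have nonnegative order, and its coefficient of $x^l$ is $(Dv_j/v_j)^l$. The functions $Dv_j/v_j$ are distinct. Hence $W(x)=\det(e_{l,j}(x))_{0\le l<t,\,1\le j\le t}$ has a nonzero Vandermonde determinant as leading coefficient. From now on $|x|$ is so large that $W(x)\ne0$; the $v_j^x$ are then linearly independent over $\C$.

All $t\times t$ minors of $(e_{l,j}(x))_{0\le l\le t,\,1\le j\le t}$ lie in a finite-dimensional $\C$-subspace of $\FF$ independent of $x$. Thus they have a bounded number of poles, and $\ord W(x)\le C$ for a constant $C$.

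\proofstep{2. An equation of bounded degree.}
There is a unique operator $D^t+\sum_{l<t}R_lD^l$ over $\FF$ annihilating all the $v_j^x$, and its kernel is their span. By uniqueness, the $R_l$ are Galois invariant and so belong to $\C(z)$. They are quotients of the minors above, so their degrees are bounded. Clearing denominators gives an operator
\[
\mathcal L_x=\sum_{i=0}^{M_0}z^iA_i(D),
\]
with the same kernel, where the $A_i$ are polynomials with complex coefficients and $M_0$ is independent of $x$.

\proofstep{3. The effect of one gap.}
Choose $M\ge\max\{M_0,C\}$ so that $W(x)\ne0$ for $|x|\ge M$. Suppose that $|x|\ge M$ and that $v^x$ has $M$ consecutive zero coefficients. Then, for some $n\ge0$,
\[
v^x=P+T,\qquad P\in\C[z],\quad P(0)=1,\quad\deg P\le n,\quad\ord T>n+M .
\]
In the identity $\mathcal L_xP=-\mathcal L_xT$, the left side has degree at most $n+M$ and the right side has greater order. Both vanish, so $P=\sum_jc_jv_j^x$ with $c_j\in\C$. The Galois group fixes $P\ne0$ and permutes the lines $\C v_j^x$ transitively. Therefore every $c_j$ is nonzero.

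Apply $1,D,\ldots,D^{t-1}$ to $T=(1-c_1)v_1^x-\sum_{j\ge2}c_jv_j^x$. Since $D$ does not lower orders, Cramer's rule gives $\ord(W(x)v_j^x)\ge\ord T>C$ for $j\ge2$. Hence
\[
x\ord v_j>0\qquad(2\le j\le t).
\]

\proofstep{4. Two gaps.}
If gaps occur for both $x=k$ and $x=-r$, the last inequality forces $t=1$. Then $P=c_1v^x$ in both cases, so $v^k$ and $v^{-r}$ are polynomials. As $(v^k)^r(v^{-r})^k=1$, they are constant. This gives $v=1$, a contradiction.
\end{proof}

\begin{proposition}[Boundedly many lost indices]\label{prop:alg}
If $u$ is algebraic, then $|\Lambda(r/g)|$ is bounded as $r\to\infty$.
\end{proposition}

\begin{proof}
Take $M$ from Lemma~\ref{lem:signs} for $v=u^{1/g}$. Since $u$ converges, Lemma~\ref{lem:window} provides a set $I$ of $M$ consecutive positive integers such that no polynomial $p_i$, $i\in I$, is identically zero. Choose $M'\ge M$ larger than $\max I$ and than the moduli of all roots of these polynomials.

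Suppose that $n$ is lost at $\rho=r/g$ and $M'<n<\rho-M'$. For $i\in I$, both $p_i(-\rho)$ and $p_i(\rho-n)$ are nonzero. Using~\eqref{eq:lost} at the indices $i$ and $n-i$, we obtain
\[
p_{n-i}(\rho-n)=p_{n-i}(-\rho)=0\qquad(i\in I).
\]
So $v^{r-gn}$ and $v^{-r}$ both have $M$ consecutive zero coefficients, while $r-gn\ge M$. This contradicts Lemma~\ref{lem:signs}. Thus $|\Lambda(\rho)|\le2M'+2$.
\end{proof}

\subsection{General Convergent Series}

\begin{proposition}[Few lost indices at every large order]\label{prop:conv}
If $u$ converges, then $|\Lambda(r/g)|=o(r)$.
\end{proposition}

\begin{proof}
Otherwise $|\Lambda(\rho)|\ge3\delta\rho$ for infinitely many $\rho=r/g$, with some $\delta\in(0,1/2)$ small enough for Lemma~\ref{lem:window}. For these $\rho$, take
\[
N=\rho,\qquad F=u^\rho,\qquad A=\Lambda(\rho)\cap[2\delta\rho,\rho],\qquad
E=\{i\in\Z\cap[\delta\rho,2\delta\rho]:p_i(-\rho)=0\}.
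\]
Then $|A|\ge\delta N$ and $|E|=o(N)$. If $n\in A$ and $i\notin E$ is an integer in $[\delta\rho,2\delta\rho]$, then $i\le n$, and~\eqref{eq:lost} gives
\[
[z^{-i}]\,F\cdot(zu)^{-n}=p_{n-i}(\rho-n)=0 .
\]
Theorem~\ref{thm:gap} with $q=1$ shows that $u$ is algebraic. Proposition~\ref{prop:alg} now contradicts $|\Lambda(\rho)|\ge3\delta\rho$.
\end{proof}

\section{Divergent Taylor Series}\label{sec:div}

Without convergence there is no saddle point estimate. We instead fix an index $n$ and let the order vary. The gaps then appear in another series.

\subsection{The Associated Series}

Write $\lambda=\lambda_dz^d+\cdots$ and $X=zu(z)$. There is a unique formal coordinate $t=z+O(z^2)$ with $\lambda=\lambda_dt^d$. Define $\widetilde u\in1+t\C[[t]]$ by
\[
X=t\,\widetilde u(t).
\]

\begin{lemma}[Properties of the associated series]\label{lem:assoc}
The $d$ series $\widetilde u(\zeta t)$, $\zeta^d=1$, are distinct. If $\widetilde u$ converges, so does $u$.
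\end{lemma}

\begin{proof}
The identity $\dd X/X=(1+\lambda)\,\dd z/z$ gives
\[
\frac{t\,z'(t)}{z(t)}=\frac{1+t\,\widetilde u'(t)/\widetilde u(t)}{1+\lambda_dt^d}.
\]
This determines $z(t)/t$ by one integration and one exponentiation. If $\widetilde u$ converges, then so do $z(t)$, its inverse $t(z)$, and $u=t\widetilde u(t)/z$. If $\zeta^d=1$ and $\widetilde u(\zeta t)=\widetilde u(t)$, the same formula gives $z(\zeta t)=\zeta z(t)$. Then $\lambda(\zeta z)=\lambda_d(\zeta t)^d=\lambda(z)$, so $\zeta=1$ by~\eqref{eq:aperiodic}.
\end{proof}

\begin{lemma}[Repeated loss produces a gap]\label{lem:repeat}
If $n$ is lost at $L$ distinct values of $\rho$, then
\[
[t^{-dm}]\bigl(t\,\widetilde u(t)\bigr)^{-n}=0\qquad(1\le m\le L-2).
\]
\end{lemma}

\begin{proof}
\proofstep{1. Polynomials of small degree.}
For $m\ge0$, consider
\[
\Pi_m(x)=\sum_{i=0}^n(n-i)^m\,p_i(-n-x)\,p_{n-i}(x)=[z^n]\bigl(u^{-n}\cdot u^{-x}D^mu^x\bigr).
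\]
The expression $u^{-x}D^mu^x$ is a polynomial in $x$ of degree $m$, with leading coefficient $\lambda^m$. Hence $\deg\Pi_m\le m$. By~\eqref{eq:lost}, $\Pi_m(\rho-n)=0$ whenever $n$ is lost at $\rho$. For $m<L$, the polynomial $\Pi_m$ thus vanishes identically, and its coefficient of $x^m$ gives
\begin{equation}\label{eq:residue}
\Res\Bigl(X^{-n}\lambda^m\frac{\dd z}z\Bigr)=[z^n]\bigl(u^{-n}\lambda^m\bigr)=0\qquad(0\le m<L).
\end{equation}

\proofstep{2. Change of coordinate.}
Let $1\le m\le L-2$. Integration by parts and~\eqref{eq:residue} yield
\[
\Res\bigl(X^{-n}\,\dd(\lambda^m)\bigr)
=n\Res\Bigl(X^{-n}\lambda^m(1+\lambda)\frac{\dd z}z\Bigr)=0 .
\]
Formal residues do not depend on the coordinate. In the coordinate $t$, the left side is $dm\,\lambda_d^m\,[t^{-dm}]X^{-n}$.
\end{proof}

\subsection{The Mean Number of Lost Indices}

\begin{proposition}[Few lost indices on average]\label{prop:mean}
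Whether or not $u$ converges,
\[
\sum_{r\le N}|\Lambda(r/g)|=o(N^2).
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:conv}, we may assume that $u$ diverges. Let $L_N(n)\le N$ be the number of orders $r\le N$ with $n\in\Lambda(r/g)$. The sum in the statement equals $\sum_{n=1}^NL_N(n)$. Suppose that it is at least $6\delta N^2$ for infinitely many integers $N$, where $0<\delta\le1/6$.

The indices $n<2\delta N$ contribute at most $2\delta N^2$, and those with $L_N(n)<3\delta N$ contribute at most $3\delta N^2$. Hence
\[
A=\{n\in\Z\cap[2\delta N,N]:L_N(n)\ge3\delta N\}
\]
has at least $\delta N$ elements. For large $N$, Lemma~\ref{lem:repeat} gives $[t^{-i}](t\widetilde u)^{-n}=0$ for all $n\in A$ and $i\in d\Z\cap[\delta N,2\delta N]$. By Lemma~\ref{lem:assoc}, Theorem~\ref{thm:gap} applies with $v=\widetilde u$, $q=d$, $F=1$ and $E=\varnothing$. So $\widetilde u$ is algebraic, and therefore convergent. Then $u$ converges by Lemma~\ref{lem:assoc}, a contradiction.
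\end{proof}

\section{The Quantitative Dichotomy}\label{sec:main}

\subsection{The Cost at a Fixed Point}

\begin{theorem}[Growth of the modular cost]\label{thm:main}
Let $\chi:J\to K$ be a $C^\infty$ diffeomorphism between open intervals, and let $b\in J$. Suppose that $\chi^{(m)}(b)\ne0$ for some $m\ge2$. Let $m_0$ be the least such $m$, and let $g$ be the greatest common divisor of the numbers $m-1$ over all such $m$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $r\ge1$,
\[
1+\log_2\frac r{m_0-1}\le\cm(\chi,b;r)\le\Bigl\lceil\frac rg\Bigr\rceil .
\]
\item There is a set $\mathcal R\subseteq\N$ of natural density one such that $\cm(\chi,b;r)\sim r/g$ as $r\to\infty$ in $\mathcal R$. In particular, $\limsup_{r\to\infty}\cm(\chi,b;r)/r=1/g$.
\item If the Taylor series of $\chi$ at $b$ converges, then $\cm(\chi,b;r)\sim r/g$ as $r\to\infty$ through all integers.
\item If that series is algebraic, then $\cm(\chi,b;r)=r/g+O(1)$, with a constant depending on the series.
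\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, parts (a), (c) and (d) follow from Propositions~\ref{prop:log}, \ref{prop:conv} and~\ref{prop:alg}, respectively; note that $\rho/d=r/(m_0-1)$.

For (b), let $S_j=\{r:|\Lambda(r/g)|\ge r/j\}$ for $j\in\N$. For every $\eta>0$, Proposition~\ref{prop:mean} gives
\[
|S_j\cap[1,N]|\le\eta N+\frac j{\eta N}\sum_{r\le N}|\Lambda(r/g)|=\eta N+o(N).
\]
So the increasing sets $S_j$ have density zero. Choose $N_1<N_2<\cdots$ with $|S_j\cap[1,N]|\le N/j$ for $N\ge N_j$. The set $\bigcup_j\bigl(S_j\cap[N_j,N_{j+1})\bigr)$ has density zero, and $|\Lambda(r/g)|=o(r)$ on its complement $\mathcal R$.
\end{proof}

In~\cite[Corollary~9.10]{CM}, affine changes are characterized by a cost bounded uniformly over all points and orders. A much weaker condition suffices.

\begin{corollary}[Affine characterization]
A smooth diffeomorphism $\chi:J\to K$ is affine if and only if $\limsup_{r\to\infty}\cm(\chi,b;r)/r<1$ for every $b\in J$.
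\end{corollary}

\begin{proof}
An affine change has cost one. Any other change has a point with $\chi''(b)\ne0$. There $g=1$, and the upper limit is one by Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{All Orders outside a Countable Set of Points}

\begin{theorem}[Cost one or asymptotically $r$]\label{thm:points}
Let $\chi:J\to K$ be a $C^\infty$ diffeomorphism between open intervals. There is an at most countable set $Z\subseteq J$ such that, for every $b\in J\setminus Z$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $\chi''(b)=0$, then $\cm(\chi,b;r)=1$ for all $r$;
\item if $\chi''(b)\ne0$, then $\cm(\chi,b;r)\sim r$ as $r\to\infty$ through all integers.
\end{enumerate}
\end{theorem}

\begin{proof}
\proofstep{1. The exceptional set.}
Let $Z$ consist of the isolated zeros of the functions $B^\chi_{r,k}$, $1\le k<r$. It is at most countable. Let $b\notin Z$. If one of these functions vanishes at $b$, its zeros accumulate at $b$, and all its derivatives vanish there by Rolle's theorem. Applied to $B^\chi_{2,1}=\chi''$, this proves (a).

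\proofstep{2. Full support or convergence.}
Suppose that $\chi''(b)\ne0$, so that $g=1$. If no $B^\chi_{r,k}(b)$ with $1\le k<r$ vanishes, then $U=\{1,\ldots,r\}$ at every order and the cost is $r$.

Otherwise, some $B^\chi_{r,k}$ with $1\le k<r$ has zero Taylor series at $b$. From the definition of this coefficient, $y=\widehat\chi_b$ is then a formal solution of an equation
\[
\binom r{k-1}(y')^{k-1}y^{(r-k+1)}+R\bigl(y',\ldots,y^{(r-k)}\bigr)=0,
\]
where $R$ is a polynomial. As $y'(0)\ne0$, the equation can be solved for its highest derivative, with a right side analytic at the initial data. Those data determine the formal solution uniquely, and Cauchy's existence theorem provides an analytic one. Hence $\widehat\chi_b$ converges, and Theorem~\ref{thm:main}(c) proves (b).
\end{proof}

\subsection{Scope of the Results}

The error term in Theorem~\ref{thm:main}(d) cannot be bounded independently of the change, even for polynomials.

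\begin{example}[Large bounded savings]
Let $m\ge2$ and $\chi(x)=x+x^{m+1}+x^{m+2}$ near $b=0$. Then $g=1$ and $u=1+z^m+z^{m+1}$. All powers of $u$ are supported on the semigroup generated by $m$ and $m+1$, which omits $m(m-1)/2$ positive integers. Each of these is lost at every larger order. Thus $\cm(\chi,0;r)\le r-m(m-1)/2$ for large $r$.
\end{example}

One case remains open. If $b$ belongs to the countable set $Z$ and the Taylor series at $b$ diverges, Theorem~\ref{thm:main}(b) permits exceptional orders of density zero. At those orders we have proved only the bounds in part (a). We know no example in which the asymptotic formula fails. Our proofs also give no explicit error term in parts (b) and (c).

\section{Conclusions}

At a point where some higher derivative of the change is nonzero, the symmetry of the Taylor series restricts the modular task to $\lceil r/g\rceil$ data. Further savings amount to a vanishing fraction of these data at almost all orders. This holds along all orders when the series converges, and the further savings are bounded when it is algebraic. For an arbitrary smooth change, outside a countable set of points, the intermediate derivatives require either one query or asymptotically all $r$.

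\end{document}
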